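# The Optimal Exponent of the Dependence Value in Belief Network Inference Is One, Unless Max-SAT Has Exponentially Faster Algorithms

Claude

*Autonomous unpublished manuscript*

Abstract— **Dagum and Chavez approximate inference in a belief network in time proportional to the fourth power of its *dependence value* $\mathcal D$. We ask how far any algorithm can lower this exponent when the conditional probabilities are given as explicit tables. A simple simulation attains exponent one. We prove that an algorithm with run time $\mathcal D^{\kappa}$ times a polynomial in the size of the tables, for any $\kappa<1$, would solve Max-SAT with $n$ variables and $n^C$ clauses of unrestricted width in randomized time $O(2^{(1-\gamma)n})$, for every $C$ and some $\gamma=\gamma(C)>0$. Unless such algorithms exist, exponent one is optimal, and no superpolynomial bound on the dependence value admits polynomial-time approximation. The hard networks have two layers, unbounded indegree, and all probabilities in $\{1/3,1/2,2/3\}$. The proof rests on a probabilistically checkable proof for polynomial equations of small logarithmic degree whose length barely exceeds the number of variables.**

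## I. Introduction

PROBABILISTIC INFERENCE in belief networks is NP-hard, whether the answer is to be exact [5] or approximate [8]. Guarantees on run time must therefore refer to some parameter of the network. Dagum and Chavez [6] proposed the *dependence value* $\mathcal D$, a product over the nodes of the factors by which parents can change the probabilities of a child. Their algorithm $\mathcal D$-BNRAS has run time proportional to $\mathcal D^4$, whatever the topology. They also gave networks on which their Markov chain is slowed by a small power of $\mathcal D$.

Later work improved the algorithms. Dagum and Horvitz [7] lower the dependence value by conditioning on selected nodes. The bounded-variance analysis of likelihood weighting by Dagum and Luby [9] leads to a number of trials linear in $\mathcal D$. To our knowledge, it has remained open whether some other method needs only time $\mathcal D^{1/2}$, or $\mathcal D^{0.01}$. The example in [6] concerns a single Markov chain, and NP-hardness does not determine an exponent.

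We prove that the optimal exponent is one, under the hypothesis that Max-SAT with some fixed polynomial number of clauses, of unrestricted width, admits no exponential improvement over exhaustive search. The lower bound applies to all randomized algorithms that accept networks of unbounded indegree, and it allows them any polynomial dependence on the size of the tables. Under the same hypothesis, the optimal exponent for estimating an unconditional probability within a factor $2\mathcal D^{\alpha}$ is exactly $1-2\alpha$.

The obstacle is the dependence value that a reduction spends. The reductions of [5], [6] have one node per clause. A single violated clause must outweigh $2^n$ competing assignments, so *each* clause contributes about $2^n$ to $\mathcal D$. A tight bound allows about $2^n$ for the whole network. One node that checks every clause would meet this budget, but its table would have $2^n$ entries. We therefore construct a probabilistically checkable proof (PCP) of length $(1+\theta)n$, of which $\theta n$ bits are read, for any constant $\theta>0$. Here $n$ counts variables, although the statement being checked may have size $n^C$.

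The closest proof systems do not have these parameters. The PCP of Ben-Sasson *et al.* [3] reads fewer bits, but its length is a constant multiple of the circuit size. The locally verifiable codes of Goldreich and Gur [11] for constraint satisfaction have roughly quadratic length. Ron-Zewi and Rothblum [17] approach the witness length, but use interaction.

We borrow several ideas. Our test has the form of a noninteractive proof of proximity [12]. It uses the row and column test for product codes [4] and the view of sum checking as a property of tensor codes [15]. Using a short certificate to create a gap without losing the exponent is due to Abboud, Rubinstein, and Williams [1]. The new ingredient is a sequence of codes of increasing length, tried one after another, which keeps the certificate short up to logarithmic degree. Logarithmic degree is what lets us reach clauses of unrestricted width.

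## II. Background

Throughout, $B$ is a belief network on binary nodes $X_1,\ldots,X_N$ with evidence $\xi$. Each node has a table with one entry in $(0,1)$ for each instantiation of its parents. We write $|B|\ge2$ for the total number of entries. An *inference* is a probability $\Pr[X=x|\xi]$, where $X$ is a set of unobserved nodes. Logarithms have base two, and $0^0=1$.

### A. Dependence Value

Let $l_i$ and $u_i$ be the least and greatest probabilities of $X_i=1$ over the instantiations of its parents that agree with $\xi$. Put

$$\lambda_i=\max\left(\frac{u_i}{l_i},\frac{1-l_i}{1-u_i}\right),\qquad \mathcal D=\prod_{i=1}^N\lambda_i .$$

The *$f$-dependence networks* are the pairs $(B,\xi)$ with $\mathcal D\le f(N)$.

The product in [6] is written over the unobserved nodes. We include the observed nodes, since otherwise a network that encodes a formula has value one once its clause nodes are observed. The conventions agree when $\xi$ is empty, and our lower bound holds already in that case.

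*Definition:* A network is *simple* if every node is either a root with prior $1/2$, or a leaf whose parents are roots and whose table entries are $1/3$ or $2/3$.

### B. Randomized Approximation Schemes

An estimate of $\phi$ is *within a factor $\rho$* if it lies in $[\phi/\rho,\rho\phi]$. A randomized approximation scheme (RAS) returns an estimate within a factor $1+\epsilon$ with probability at least $1-\delta$, for given $0<\epsilon,\delta\le1$. By the zero-one estimator theorem [13], $O(\phi^{-1}\epsilon^{-2}\log(2/\delta))$ independent trials give such an estimate of their success probability $\phi$. When $\delta$ is not mentioned, it is $1/4$. Our upper bounds count arithmetic operations and random draws.

### C. The Hardness Hypothesis

Max-SAT asks for the largest number of clauses of a CNF formula that one assignment satisfies.

*Hypothesis H:* There is a constant $C$ such that, for every $\gamma>0$, no bounded-error randomized algorithm solves Max-SAT with $n$ variables and at most $n^C$ clauses in time $O(2^{(1-\gamma)n})$.

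It matters that the width is unrestricted. The exponential time hypothesis and its strong form were refuted in 2026 (see [16]), and Max-$k$-SAT can now be solved exponentially faster than by exhaustive search for each fixed $k$ [2], [10]. For unrestricted width, the classical algorithms save a factor $2^{n/O(\log n)}$ for CNF-SAT [20] and $2^{n^{1/O(C)}}$ for Max-SAT [19]. We know of no algorithm that saves $2^{\Omega(n)}$, even for CNF-SAT with $C=2$.

Hypothesis H follows from the same statement about CNF-SAT. It differs from the open hypothesis on unbounded-width CNF-SAT discussed in [16]: it concerns a harder problem, but it fixes $C$ before $\gamma$.

## III. An Algorithm with Exponent One

We first record the upper bound. Linear dependence on $\mathcal D$ is essentially known [9]. We also make the size of the network an additive cost, by evaluating only a random subset of the factors, as in [14].

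### A. The Trial Generator

Let $\chi$ be a partial instantiation that extends $\xi$, and call the nodes outside $\chi$ *free*. Put $\mu_i(1)=l_i$ and $\mu_i(0)=1-u_i$. For a complete instantiation $y$ that agrees with $\chi$, let

$$f_i(y)=\frac{\Pr[y_i\,|\,\text{parents of }X_i\text{ as in }y]}{\mu_i(y_i)}\in[1,\lambda_i].$$

Let $q$ make the free nodes independent, with $q(y_i)$ proportional to $\mu_i(y_i)$. Then

$$\Pr[\chi]=K_\chi\,\mathrm E_q\prod_i f_i(y),\qquad K_\chi=\prod_{i\text{ in }\chi}\mu_i(\chi_i)\prod_{i\text{ free}}\bigl(\mu_i(0)+\mu_i(1)\bigr). \tag{1}$$

A trial has three steps.

1) Mark each node $i$ independently with probability $1-1/\lambda_i$.
2) Draw from $q$ those free nodes that are marked or have a marked child.
3) Let each marked node pass independently with probability $(f_i(y)-1)/(\lambda_i-1)$. The trial succeeds if all marked nodes pass.

*Lemma 1:* A trial succeeds with probability $\phi=\Pr[\chi]/(K_\chi\mathcal D)\ge1/\mathcal D$. After $O(|B|)$ preprocessing, its expected time is $O(\log(2\mathcal D)\log|B|)$.

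*Proof:* Given $y$, node $i$ is unmarked or passes with probability $f_i(y)/\lambda_i$. The first claim follows from (1) and $f_i\ge1$.

The expected number of marks is $\sum_i(1-1/\lambda_i)\le\ln\mathcal D$. To find the first mark after position $i$, draw $U$ uniformly from $(0,1)$ and take the least $j$, if any, with $(\lambda_{i+1}\cdots\lambda_j)^{-1}<U$. This is a binary search among precomputed prefix products. Each marked node has at most $\log|B|$ parents. □

### B. Analysis of the Run Time

*Theorem 2:* Inference has a RAS with expected run time

$$O\bigl(|B|+\mathcal D\log(2\mathcal D)\log|B|\cdot\epsilon^{-2}\log(2/\delta)\bigr).$$

For $0\le\alpha<1/2$ and empty evidence, $\Pr[X=x]$ can be estimated within a factor $2\mathcal D^\alpha$ in expected time $O(|B|+\mathcal D^{1-2\alpha}\log(2\mathcal D)\log|B|)$.

*Proof:* For the first claim, use Lemma 1 to estimate $\Pr[X=x,\xi]$ and $\Pr[\xi]$ with parameters $\epsilon/3$ and $\delta/2$, and divide.

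For the second, it suffices to estimate $\phi$. Put $\phi_0=\mathcal D^{2\alpha-1}$, and let $\hat\phi$ be the frequency of success in $\lceil16/\phi_0\rceil$ trials. By Chebyshev's inequality, $|\hat\phi-\phi|\le\frac12\max(\phi,\phi_0)$ with probability at least $3/4$. Suppose this holds. If $\hat\phi\ge\phi_0$, then $\hat\phi$ is within a factor 2 of $\phi$. Otherwise $1/\mathcal D\le\phi<2\phi_0$, and $\mathcal D^{\alpha-1}$ is within a factor $2\mathcal D^\alpha$ of $\phi$. □

## IV. Complexity Results

Our main result shows that, under Hypothesis H, neither exponent of $\mathcal D$ in Theorem 2 can be lowered.

*Theorem 3:* Let $0\le\alpha<1/2$, $0\le\kappa<1-2\alpha$, and $c\ge1$ be constants. Suppose that a randomized algorithm with run time $O(\mathcal D^\kappa|B|^c)$ performs one of the following tasks on simple networks, with probability at least $3/4$.

a) With empty evidence, it estimates $\Pr[X=x]$ within a factor $2\mathcal D^\alpha$.

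b) It estimates the posterior probability of one root with additive error $1/4$. In this case we take $\alpha=0$.

Then Hypothesis H is false. Moreover, for every fixed $k$ and every $\kappa'>\kappa/(1-2\alpha)$, Max-$k$-SAT has a bounded-error algorithm with run time $O(2^{\kappa'n})$.

The proof passes through polynomial equations.

*Definition:* A *$(C,\eta)$-polynomial* in $n$ variables is a multilinear polynomial of degree at most $\eta\log n$, with at most $n^C$ monomials and with integer coefficients of magnitude at most $n^C$. A *Boolean zero* is a zero in $\{0,1\}^n$.

Section IV-A constructs a test for Boolean zeros, and Section IV-B analyzes it. Section IV-C turns the test into a network. Section IV-D reduces Max-SAT to the existence of Boolean zeros.

### A. A Test for Polynomial Equations

*Theorem 4:* For every integer $C\ge1$ and every $0<\theta<1$, there is an $\eta>0$ with the following property. Given a $(C,\eta)$-polynomial $P$ in sufficiently many variables $n$, we can construct, in expected polynomial time, a polynomial-time randomized test on strings of $n'\le(1+\theta)n$ bits such that:

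1) the test reads at most $\theta n$ positions, which depend only on its coins;
2) if $P$ has a Boolean zero, some string is always accepted;
3) if $P$ has no Boolean zero, every string is accepted with probability at most $\theta$.

The string consists of an assignment and a short certificate, and the test reads the whole certificate. The certificate lists claimed values of polynomials derived from $P$. Linear relations among these values will let us pass from one false claim to another, one factor at a time, until we reach a false claim about bits that the test has read.

*Parameters.* Put $T=30(C+1)$. We choose a large integer $h\ge T$ depending on $T$ and $\theta$, then a small $\eta$ depending on $h$, and then let $n$ be large. Put

$$r=\lfloor\eta\log n\rfloor,\qquad J=hr,\qquad L=(4e)^r n^{1/30},\qquad \Lambda=e^JL .$$

For each *level* $j=1,\ldots,J$, put $d_j=2(hj)^2$, and let $A_j$ be the power of two with $(hj)^6\le A_j<2(hj)^6$. Every $A_j$ divides $A=A_J$, and $A$ is polylogarithmic in $n$.

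Along with $P$, we check the polynomial

$$P_0(x)=\sum_{v}(x_v^2-x_v)^2 .$$

A common rational zero of $P$ and $P_0$ is a Boolean zero of $P$.

*Colorings.* Consider a coloring of the variables with $r$ colors. If a monomial has $n_g$ factors of color $g$, counted with multiplicity, call it *spread* when $\prod_g n_g^{n_g}\le L$.

*Lemma 5:* In expected polynomial time we can find $T$ colorings such that every monomial of $P$ and $P_0$ is spread in at least one of them.

*Proof:* Monomials of $P_0$ are always spread, since $4^4\le L$. A monomial of $P$ has $\ell\le r$ distinct variables. Under a uniformly random coloring,

$$\mathrm E\prod_g n_g^{n_g}=\sum_{n_1+\cdots+n_r=\ell}\frac{\ell!}{r^\ell}\prod_g\frac{n_g^{n_g}}{n_g!}\le4^re^r ,$$

because there are at most $4^r$ terms, $\ell!\le r^\ell$, and $k^k/k!\le e^k$. By Markov's inequality, the monomial fails to be spread with probability at most $n^{-1/30}$. It fails in all of $T$ independent colorings with probability at most $n^{-C-1}$. Hence some monomial fails with probability at most $1/n$, in which case we draw again. □

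*Blocks and moments.* Sort the variables into classes according to their $T$ colors. Pad each class with dummy variables of the same colors until its size is a multiple of $A$. The total is $\bar n\le n+r^TA=n+o(n)$. Number the variables from zero, class by class.

A *level-$j$ block* is an interval of $A_j$ variables that starts at a multiple of $A_j$. All variables in a block have the same colors. The *moments* of a level-$j$ block are its inner products with the vectors

$$\mathbf v_s=\bigl(0^s,1^s,\ldots,(A_j-1)^s\bigr),\qquad 0\le s<d_j .$$

We also view an assignment $x$ as an $A\times b$ matrix whose columns are the level-$J$ blocks, where $b=\bar n/A$. Every block lies inside a column. The moments of all blocks at all levels are therefore the entries of $Hx$, for a fixed integer matrix $H$ with $A$ columns. Let $V$ be the $b\times h^2$ matrix with entries $V_{ks}=k^s$, for $0\le k<b$ and $0\le s<h^2$. The entries of $xV$ are the *row moments*.

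*Types.* For each monomial of $P$ or $P_0$, fix a coloring $t$ in which it is spread. List its factors so that their colors satisfy $g_1\le\cdots\le g_\ell$. Its *type* $\tau$ records the polynomial it belongs to, the index $t$, and the sequence $g_1,\ldots,g_\ell$. There are at most $2T4^r$ types.

Define the multilinear form $F_\tau(y^1,\ldots,y^\ell)$ by summing the monomials of type $\tau$, with their coefficients, and taking the $p$th factor of each from the vector $y^p$. Thus $F_\tau$ depends only on the coordinates of $y^p$ that have color $g_p$ in coloring $t$. Each of $P(y)$ and $P_0(y)$ is the sum of $F_\tau(y,\ldots,y)$ over its own types.

*Words.* A *symbol* of level $j$ is a triple $(j,i,\mathbf u)$. Here $0\le i<A_j$, and $\mathbf u$ is either a unit vector $\mathbf e_k$ with $0\le k<A_j$, or a vector $\mathbf v_s$ with $s<d_j$.

For $y\in\mathbb Q^{\bar n}$, define $y^{(j,i,\mathbf u)}\in\mathbb Q^{\bar n}$ as follows. In each level-$j$ block, position $i$ holds the inner product of $\mathbf u$ with that block of $y$, and the other positions hold zero. Then

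$$y=\sum_i y^{(j,i,\mathbf e_i)},\qquad y^{(j,i,\mathbf v_s)}=\sum_k k^s\,y^{(j,i,\mathbf e_k)} . \tag{2}$$

A *word* for $\tau$ is a sequence $\omega=\omega_1\cdots\omega_p$ of $p\le\ell$ symbols whose levels have product at most $\Lambda$. It is *complete* if $p=\ell$. Put

$$F_{\tau,\omega}(y)=F_\tau(y^{\omega_1},\ldots,y^{\omega_p},y,\ldots,y).$$

*The string.* The string consists of $x\in\{0,1\}^{\bar n}$ and a certificate with three parts:

- a matrix $S$, claimed to equal $Hx$;
- a matrix $S'$, claimed to equal $xV$;
- for each type and word, an integer $G_\tau(\omega)$, claimed to equal $F_{\tau,\omega}(x)$.

Each number has a field of fixed width, large enough for its true value at any Boolean $x$.

*The test.* The test accepts if all of the following checks pass.

1) Read the certificate and check that $SV=HS'$. For each of $P$ and $P_0$, check that the values $G_\tau(\emptyset)$ of its types sum to zero. Whenever a symbol of level $j$ can be appended to $\omega$ to give a word, check for all $i$ and $s$ that

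$$G_\tau(\omega)=\sum_k G_\tau\bigl(\omega\,(j,k,\mathbf e_k)\bigr),\qquad G_\tau\bigl(\omega\,(j,i,\mathbf v_s)\bigr)=\sum_k k^s\,G_\tau\bigl(\omega\,(j,i,\mathbf e_k)\bigr). \tag{3}$$

2) Read each row and each column of $x$ independently with probability $1/h$. Compare the moments of these rows with $S'$ and the moments of the blocks in these columns with $S$.

3) The *cell* $(t,g,j,k)$ consists of the variables that have color $g$ in coloring $t$ and position $k$ in their level-$j$ block. Read each cell independently with probability $1/(hj^2)$. Call a complete word for $\tau$ *visible* if cell $(t,g_p,j,k)$ was read whenever $\omega_p=(j,i,\mathbf e_k)$. For each visible word, evaluate $F_{\tau,\omega}$ and compare it with $G_\tau(\omega)$. In this evaluation, use the bits read for symbols with $\mathbf e_k$, and use the claimed moments $S$ for symbols with $\mathbf v_s$.

There is one exception. If the coins call for more than $\theta n/2$ bits of $x$, the test accepts without reading anything.

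### B. Analysis of the Test

We first bound the length of the certificate.

*Lemma 6:* If $\eta$ is small enough, the certificate has $O(n/h)+o(n)$ bits, where the constant in $O(\cdot)$ is absolute.

*Proof:* A level-$j$ moment is at most $A_j^{d_j}$. The number of bits of $S$ per variable is therefore at most

$$\sum_j\frac{d_j(1+d_j\log A_j)}{A_j}=O\Bigl(\sum_j\frac{\log(hj)}{(hj)^2}\Bigr)=O(1/h).$$

The matrix $S'$ has polylogarithmic size.

There are at most $2A_j^2\le8(hj)^{12}$ symbols of level $j$. Hence the number of words of length $p$ for a given type is at most

$$\sum_{j_1\cdots j_p\le\Lambda}(8h^{12})^p(j_1\cdots j_p)^{12}\le(8h^{12})^p\Lambda^{14}\Bigl(\sum_{j\ge1}j^{-2}\Bigr)^p\le(16h^{12})^p\Lambda^{14}.$$

Summing over $p\le r$ and over the types gives $2^{O(hr)}n^{14/30}$ entries of $G$. This is at most $\sqrt n$ when $\eta$ is small enough. Each entry needs $O(C\log n+rd_J\log A)$ bits, which is polylogarithmic. □

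The next lemma repairs an assignment whose moments are almost as claimed. The repaired assignment need not be Boolean, which is why we also check $P_0$.

*Lemma 7:* Suppose that $SV=HS'$, that $S-Hx$ has at most $h^2$ nonzero columns, and that $S'-xV$ has at most $h^2$ nonzero rows. Then some rational matrix $x^*$ satisfies $Hx^*=S$ and differs from $x$ in at most $h^2$ rows.

*Proof:* Put $E=S-Hx$ and $E'=S'-xV$, so that $EV=HE'$. Let $I$ index the nonzero columns of $E$. The rows of the Vandermonde matrix $V$ indexed by $I$ are linearly independent, since $|I|\le h^2$. Hence there is a rational $h^2\times b$ matrix $V'$ such that $VV'$ agrees with the identity in the rows indexed by $I$. It follows that $E=EVV'=HE'V'$. Take $x^*=x+E'V'$. □

*Lemma 8:* Suppose that $P$ has no Boolean zero. If a string passes step 1 and satisfies the assumptions of Lemma 7, then it passes step 3 with probability at most $2/h$.

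*Proof:* Take $x^*$ from Lemma 7. One of $P(x^*)$ and $P_0(x^*)$ is nonzero, although step 1 verified that both claimed sums are zero. Thus there is a type $\tau$ for which the error

$$\Delta(\omega)=G_\tau(\omega)-F_{\tau,\omega}(x^*)$$

satisfies $\Delta(\emptyset)\ne0$. Fix this type, with coloring $t$ and colors $g_1,\ldots,g_\ell$. By (2) and multilinearity, the true values at $x^*$ satisfy (3). Hence $\Delta$ satisfies (3) as well.

Call a position $k$ *clean* at level $j$ if no row in which $x$ and $x^*$ differ has index congruent to $k$ modulo $A_j$. At each level, all but at most $h^2$ positions are clean. On cells with clean positions, $x$ and $x^*$ agree.

We grow a word $\omega$ with $\Delta(\omega)\ne0$, starting from the empty word and making at most $J$ *attempts*. Suppose that $\omega$ has length $p<\ell$. The next attempt uses color $g=g_{p+1}$, and its level $j$ is one more than the number of earlier attempts with color $g$.

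We first check that a symbol of level $j$ may be appended. Clearly $j\le J$. For each color $g'$, let $z_{g'}$ count the attempts with that color, including the present one. Let $n_{g'}$ be the multiplicity of $g'$ in the type. The product of the levels in the extended sequence is at most

$$\prod_{g':\,z_{g'}\ge1}z_{g'}^{\,n_{g'}}\le\prod_{g'}n_{g'}^{n_{g'}}e^{z_{g'}}\le Le^J=\Lambda .$$

Here we used $(z/k)^k\le e^z$ and the fact that monomials of type $\tau$ are spread.

By the first relation in (3), there is an $i$ for which the vector with entries

$$\Delta_k=\Delta\bigl(\omega\,(j,i,\mathbf e_k)\bigr),\qquad0\le k<A_j,$$

is nonzero. Take the least such $i$. There are two cases.

*Case 1: $\sum_kk^s\Delta_k\ne0$ for some $s<d_j$.* Append $(j,i,\mathbf v_s)$. By the second relation in (3), the error remains nonzero, and the attempt succeeds.

*Case 2: all these sums vanish.* Any $d_j$ columns of the Vandermonde matrix $(k^s)_{s,k}$ are independent. So more than $d_j=2h^2j^2$ entries $\Delta_k$ are nonzero, and at least $h^2j^2$ of them have clean positions. If cell $(t,g,j,k)$ was read for one of these clean $k$, append $(j,i,\mathbf e_k)$, and the attempt succeeds. Otherwise it fails and $\omega$ is unchanged.

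No pair $(g,j)$ is used twice, so each attempt examines fresh coins. Given the earlier attempts, it fails with probability at most

$$\bigl(1-1/(hj^2)\bigr)^{h^2j^2}\le e^{-h}\le1/2 .$$

We need $\ell\le r$ successes. A fair coin needs $2r$ tosses on average to show $r$ heads. By comparison with this coin and Markov's inequality, $J$ attempts fail to complete the word with probability at most $2r/J=2/h$.

A completed word is visible and uses only clean cells. Since also $S=Hx^*$, the value that step 3 computes for it is $F_{\tau,\omega}(x^*)$. This differs from $G_\tau(\omega)$, so the check fails. □

*Proof of Theorem 4:* By Lemma 6, for large $h$ the certificate has at most $\theta n/2$ bits. This gives $n'\le(1+\theta)n$ and, with the exception in the test, property 1. All checks take polynomial time. A Boolean zero of $P$, padded with zeros and accompanied by its true certificate, passes every check. This is property 2.

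For property 3, first ignore the exception, and consider a string that passes step 1. If it violates an assumption of Lemma 7, then more than $h^2$ rows or more than $h^2$ columns have wrong moments. It then passes step 2 with probability at most $(1-1/h)^{h^2}\le2/h$. Otherwise Lemma 8 gives the same bound for step 3.

Each bit of $x$ is called for with probability at most

$$\frac2h+T\sum_j\frac1{hj^2}\le\frac{2+2T}{h}.$$

By Markov's inequality, the exception occurs with probability $O(T/(h\theta))$. The acceptance probability is thus at most $2/h+O(T/(h\theta))$, which is at most $\theta$ for large $h$. □

### C. From the Test to a Belief Network

*Lemma 9:* Assume the algorithm of Theorem 3 exists, and let $\kappa'>\kappa/(1-2\alpha)$. For every $C$ there is an $\eta>0$ such that the existence of a Boolean zero of a $(C,\eta)$-polynomial can be decided, with bounded error, in time $O(2^{\kappa'n})$.

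*Proof:* Choose $\theta>0$ so small that $2\alpha+2\theta<1$ and

$$\frac{\kappa(1+\theta)}{1-2\alpha-2\theta}+c\theta<\kappa' . \tag{4}$$

Apply Theorem 4, and put $m=\lceil(n'+10)/(1-2\alpha-2\theta)\rceil$. Draw the coins of the test $m$ times independently. This gives Boolean functions $\varphi_1,\ldots,\varphi_m$ on $\{0,1\}^{n'}$, each depending on at most $\theta n$ known coordinates.

The network has $n'$ roots with prior $1/2$ and leaves $Y_1,\ldots,Y_m$. The parents of $Y_i$ are the roots that $\varphi_i$ reads, and

$$\Pr[Y_i=1|z]=\frac{1+\varphi_i(z)}3 .$$

This network is simple, $\mathcal D\le2^m$, and $|B|=O(n2^{\theta n})$. Moreover,

$$\Pr[Y=\mathbf 1]=3^{-m}W,\qquad W=2^{-n'}\sum_z\prod_{i=1}^m\bigl(1+\varphi_i(z)\bigr).$$

If $P$ has a Boolean zero, one string passes all $m$ tests, and so

$$W\ge2^{m-n'}\ge2^{2\alpha m+2\theta m+10}. \tag{5}$$

If it has none, independence of the tests gives $\mathrm E\,W\le(1+\theta)^m\le2^{2\theta m}$. Then, with probability at least $15/16$,

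$$W\le2^{2\theta m+4}. \tag{6}$$

The ratio of the bounds (5) and (6) exceeds $(2\mathcal D^\alpha)^2$. An algorithm for task a) therefore distinguishes the two cases.

For task b), add a root $Q$ with prior $1/2$ as a parent of every leaf. When $Q=1$, use the tables above. When $Q=0$, let $Y_i=1$ with probability $2/3$ for $i\le m_0=\lceil2\theta m\rceil+6$, and with probability $1/3$ for the other $i$. The network remains simple, with $\mathcal D\le2^m$. Given $Y=\mathbf 1$, the odds of $Q=1$ are $W/2^{m_0}$. Its posterior is thus at least $8/9$ under (5) and at most $1/5$ under (6). Additive error $1/4$ distinguishes these.

For either task, the decision is correct with probability at least $3/4-1/16>2/3$. By (4), building the network and running the algorithm take time $O(2^{\kappa'n})$. We can cut off the expected-time step of Lemma 5 with negligible added error. □

### D. Complexity of Approximate Inference

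It remains to handle clauses of arbitrary width. We shorten them by Schuler's branching [20], which was adapted to Max-SAT in [18]. We then fix all but a small constant fraction of the variables.

*Lemma 10:* Let $\kappa'<1$. Suppose that for every $C'$ there is an $\eta>0$ such that the existence of a Boolean zero of a $(C',\eta)$-polynomial in $\nu$ variables can be decided with bounded error in time $O(2^{\kappa'\nu})$. Then Hypothesis H is false.

*Proof:* Fix an integer $C\ge1$, and consider a formula with at most $M=n^C$ clauses. We may assume that $n$ is large and that no clause contains a variable twice. Put $w=\lceil2\log(M+1)\rceil$. We omit polynomial factors from run times.

While some unmarked original clause has more than $w$ unassigned literals, take $w$ of them and branch in two ways.

- Set all $w$ literals to false.
- Record their disjunction as a *hard* clause, and mark the original clause as satisfied.

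Every assignment belongs to exactly one leaf of the resulting tree, in the sense that it agrees with the values fixed there and satisfies the hard clauses. A path has at most $M$ steps of the second kind. A leaf with $j$ steps of the first kind is determined by the number of steps of the second kind that precede each of them. There are thus at most $(M+1)^j\le2^{wj/2}$ such leaves, and each has $n-wj$ unassigned variables.

At a leaf, define the *score* of an assignment as the number of marked clauses, plus the number of satisfied unmarked original clauses, minus $M+1$ times the number of violated hard clauses. The score is negative if a hard clause is violated. Otherwise it equals the number of satisfied original clauses. It therefore suffices to find the largest nonnegative score over all leaves.

We search the leaves with $wj\ge n/2$ exhaustively. For each such $j$, this costs at most $2^{wj/2}2^{n-wj}\le2^{3n/4}$.

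Now consider a leaf with more than $n/2$ unassigned variables. Its score involves at most $M$ clauses, each with at most $w$ unassigned variables. So the score is a multilinear integer polynomial with at most $1+M2^w\le n^{3C+1}$ monomials and coefficients of magnitude $O(M^2)$. The same bounds hold after further variables are fixed.

Put $C'=3C+2$ and take the corresponding $\eta$. Choose a constant $\beta>0$ with $\log(1/(2\beta))\ge2C'/\eta$. Pick a uniformly random set $U$ of $\nu=\lfloor\beta n\rfloor$ unassigned variables. Any $k$ given variables all lie in $U$ with probability at most $(2\beta)^k$. Since $\log\nu\ge\frac12\log n$, the probability that some clause of the score has more than $\eta\log\nu$ variables in $U$ is at most

$$M2^w(2\beta)^{(\eta/2)\log n}\le n^{3C+1}n^{-C'}=1/n .$$

We redraw $U$ until no clause does.

Enumerate the assignments to the unassigned variables outside $U$, and the targets $0,\ldots,M$. For each choice, the score minus the target is a $(C',\eta)$-polynomial in $\nu$ variables. Decide whether it has a Boolean zero, taking a majority of $O(n)$ runs so that all answers are correct with high probability. The cost for a given $j$ is

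$$2^{wj/2}\cdot2^{n-wj-\nu}\cdot2^{\kappa'\nu}\le2^{n-(1-\kappa')\nu}.$$

Thus Max-SAT with $n^C$ clauses is solved in time $O(2^{(1-\gamma)n})$ for any positive $\gamma<\min\{1/4,(1-\kappa')\beta\}$. The constant $C$ was arbitrary. □

*Proof of Theorem 3:* Choose $\kappa'$ strictly between $\kappa/(1-2\alpha)$ and 1, and combine Lemmas 9 and 10. For fixed $k$, the number of satisfied clauses of a $k$-CNF formula with distinct clauses, minus a target, is a polynomial of degree at most $k$ with $O(n^k)$ monomials and coefficients of magnitude $O(n^k)$. Lemma 9 applies to it directly. □

We finally apply Theorem 3 to the classes introduced in [6].

*Corollary 11:* Assume Hypothesis H.

a) Fix $a>1$. On networks with $N$ nodes, $|B|\le2N$, and $\mathcal D\le N^a$, an inference can be estimated within a factor 2 in expected time $O(N^a\log^2N)$, but not in time $O(N^{a-\gamma})$ for any $\gamma>0$.

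b) If $f(N)=N^{\omega(1)}$, then no randomized algorithm estimates inferences in $f$-dependence networks within a factor 2 in time polynomial in $|B|$.

*Proof:* The upper bound in a) is Theorem 2. For the lower bound, take any simple network and add $\lceil\max(|B|,\mathcal D^{1/a})\rceil$ isolated roots. This puts it in the stated class without changing $\mathcal D$ or any inference. An $O(N^{a-\gamma})$ algorithm would then handle the original network in time $O(\mathcal D^\kappa|B|^a)$, where $\kappa=\max(1,a-\gamma)/a<1$. This contradicts Theorem 3 with $\alpha=0$.

For b), suppose that the run time is $O(|B|^c)$ with $c\ge1$, and put $a=c+1$. All large networks of the class in a) are $f$-dependence networks. They would be handled in time $O(N^{a-1})$, contrary to a). □

## V. Conclusion

Under Hypothesis H, the exponent four of Dagum and Chavez can be lowered to one and no further, and their polynomial bound on the dependence value cannot be relaxed to a superpolynomial one. The hard networks contain no extreme probabilities. In task b) they have $m$ observed leaves, each with likelihood ratio at most two, and the same proof excludes run time $2^{(1-\gamma)m}|B|^{O(1)}$. Likelihood weighting thus has the optimal exponent in $m$ on simple networks.

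Two restrictions remain. First, our leaves have up to about $\theta m$ parents, for an arbitrarily small constant $\theta$, so the lower bound says nothing about networks of constant indegree. Second, the saving $\gamma$ in Lemma 10 depends on $C$. A saving independent of $C$ would base the result on a weaker hypothesis, and we do not know how to obtain one.
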